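# SIRUS Need Not Be Stable: Limits of Rule Selection by Occurrence Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** SIRUS turns a random forest into a rule list by keeping its most frequent nodes and then deleting each rule that is a linear combination of more frequent ones. Its main guarantee says that two independent runs asymptotically share all their rules. We show that the deletion step breaks this guarantee. Let the number of trees diverge, subexponentially in the subsample size. For suitable dimensions and thresholds, and on open sets of distributions, the expected proportion of shared rules is then asymptotically as close as we wish to $1/4$ at the default depth two, and to $2^{-d}$ at depth $d$. Under the original assumptions, these constants cannot be lowered at depth two with at most eight quantile bins, or at any depth with two bins. With the default ten bins and depth two, the worst case lies between $1/5$ and $1/4$. The same construction gives two further large-sample limits, for default variable subsampling and an even number of bins. With fully grown trees, the frequency threshold bounds the list size independently of the dimension if and only if it exceeds $\prod_{i\ge1}(1-(2/3)^i)\approx0.069$. At depth $d$, SIRUS can need order $k^d$ rules to beat chance by a fixed margin when $k$ rules classify almost perfectly.

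## 1 Introduction

A rule list is meant to be read, and a reader will not trust a list that changes whenever the analysis is repeated. Bénard, Biau, Da Veiga and Scornet (2021a) therefore ask that an interpretable model be simple, stable and predictive, and they propose SIRUS to meet the three requirements. The algorithm grows a forest whose cuts are restricted to empirical quantiles. It selects the nodes occurring in more than a fraction $p_0$ of the trees, and it removes linear redundancy in a step called the post-treatment.

Their Theorem 1 shows that occurrence frequencies converge. Their Corollary 1 concludes that, when $p_0$ is not a limiting frequency, the list converges and the proportion of rules shared by two runs tends to one. The lists in that corollary are post-treated, but its proof considers only the thresholding. Their Appendix B.2 argues that the post-treatment cannot add instability because it is deterministic.

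The post-treatment, however, depends on the *order* of the frequencies, and convergent frequencies need not have a convergent order. One might expect ties between the limits to be exceptional. We show that they persist on open sets of distributions, because a limiting frequency can depend on how the splits rank without depending on how good they are.

Here is a first illustration. Take nine independent standard Gaussian inputs, with distribution function $\Phi$, and let
$$
\mathbb P(Y=1\mid \mathbf X)=\sum_{j=1}^{9}\frac{20-j}{135}\,\Phi(X^{(j)}). \tag{1.1}
$$
Run SIRUS with its default depth, quantiles and variable subsampling, with $p_0=0.04$, and with $n$ trees grown on subsamples of size $\lfloor\sqrt n\rfloor$. Section 5 determines the output as the sample size $n$ grows.

> The list has 13 rules. Five are the median cuts on $X^{(1)},\dots,X^{(5)}$. Each of the other eight is one of the four quadrants formed by two of these cuts, **and the quadrant is uniformly random**. Two runs share on average $7/13$ of their rules, even on the same data.

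The goal of this article is to measure how much of each of the three requirements SIRUS can guarantee. All the examples use a diverging number of trees that is subexponential in the subsample size, an even number $q$ of quantile bins, and sufficiently many inputs.

- **Stability.** At depth $d\ge2$, the limiting stability can approach $2^{-d}$ (Theorem 1). This is the exact worst case for $q=2$, and for $d=2$ and $q\le8$ (Theorem 2). Rounding the frequencies before the post-treatment restores asymptotic stability (Proposition 1).
- **Simplicity.** We give a sharp bound on the frequency of a rule involving $\ell$ variables. It does not vanish as $\ell$ grows. Without a depth limit, a fixed threshold can therefore select exponentially many rules (Theorem 3).
- **Predictivity.** When $k$ one-cut rules achieve an AUC near one, every SIRUS list with at most $ck^d$ rules can have an AUC near one half, whatever the threshold and the rule weights (Theorem 4).

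Section 2 reviews earlier work and Section 3 recalls the algorithm. Section 4 states the results, and Section 5 computes exact values at the default settings. The longer proofs are in the appendices.

## 2 Related Work

The closest results are the asymptotic stability statements of Bénard et al. (2021a) for classification and Bénard et al. (2021b) for regression. Both algorithms use the frequency-ordered post-treatment, which remains part of recent descriptions of the method (Mairhöfer et al., 2026). We study the classification algorithm. We know of no earlier analysis of the effect of this step on stability.

Thresholding resampling frequencies is also the principle of stability selection (Meinshausen and Bühlmann, 2010). Sun and Melikechi (2026) prove that such selectors are stable when the frequencies are well separated from the threshold. They also bound the stability of any selector subject to level and power constraints. Chase, Moran and Yehudayoff (2023) prove general obstructions to replicability by choosing a hard distribution for each sample size. These negative results rest on alternatives that the data cannot reliably distinguish. In our examples the distribution is fixed, the relevant best splits are unique, and all frequencies stay away from the threshold.

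Our calculations use a tree that always picks the best unused variable on offer. This is essentially the binary CART process of Mei, Fan and Lv (2024), who use it to study mean squared error. Its high-dimensional limit is the geometric construction of the Mallows (1957) permutation, as in Gnedin and Olshanski (2010), and the identity behind (4.3) below is classical. Our contribution is to derive the consequences for the empirical rule list, together with matching bounds.

Behr et al. (2022) bound a different path statistic, the depth-weighted prevalence, and use the bound to detect interactions. The bound in our Theorem 3 comes from variable subsampling and is attained by additive models. Tan, Agarwal and Yu (2022) prove risk lower bounds for single trees on additive models, whereas our Theorem 4 concerns the length of a list extracted from a forest.

## 3 SIRUS Algorithm

We observe an i.i.d. sample $\mathscr D_n$ of $n$ copies of $(\mathbf X,Y)\in\mathbb R^p\times\{0,1\}$. We write $[t]=\{1,\dots,t\}$.

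**Rule generation.** A *cut* $c=(j,r)$, with $1\le r\le q-1$, compares $x^{(j)}$ with the $r$-th empirical $q$-quantile of that variable in $\mathscr D_n$. Let $z_c$ be the indicator of its right side. Each of $M_n$ trees is grown on $a_n$ resampled observations. Every node receives an independent uniform $m$-subset of $[p]$, which we call its *draw*. A node with cell $H$ is split at the cut that maximizes the CART criterion
$$
L(H,c)=\frac{\operatorname{Cov}(Y,z_c\mid H)^2}{\operatorname{Var}(z_c\mid H)}, \tag{3.1}
$$
computed on the resample. The maximum is over the cuts on drawn variables that leave both children nonempty.

Trees stop at depth $d$ unless we say otherwise. We fix $\theta\in(0,1)$ and take $m=\max(1,\lfloor(1-\theta)p\rfloor)$. The defaults are $d=2$, $q=10$ and $\theta=2/3$.

**Rule selection.** The *path* of a node is the set of cuts leading to it, each with its side $L$ or $R$. As in Bénard et al. (2021a, Appendix C.2), the order of the cuts is ignored. Let $\hat p_n(\mathscr P)$ be the fraction of trees containing the path $\mathscr P$, and let $p_n(\mathscr P)$ be its expectation given $\mathscr D_n$. The selected set is
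$$
\hat{\mathcal R}_n=\{\mathscr P:\hat p_n(\mathscr P)>p_0\}.
$$

**Rule post-treatment.** The rule of a path predicts one mean response inside its cell and another outside. We represent it by the indicator of the cell, viewed as a function on the grid of bins $[q]^p$. Equal or complementary cells define the same rule. Linear dependence is understood modulo constant functions, as in the worked example of Bénard et al. (2021a, Section 3).

The selected paths are scanned by decreasing frequency, with any convention for ties. A rule is kept if it is independent of those already kept. The resulting list $\hat{\mathcal B}_n$ is a basis of the span of the selected rules, so its size is the rank of $\hat{\mathcal R}_n$. SIRUS predicts by averaging the rules in $\hat{\mathcal B}_n$.

**Stability.** Let $\hat{\mathcal B}_n'$ come from a second run, with an independent sample and independent tree randomization. Stability is the Dice–Sørensen index
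$$
\hat S_n=\frac{2|\hat{\mathcal B}_n\cap\hat{\mathcal B}'_n|}{|\hat{\mathcal B}_n|+|\hat{\mathcal B}'_n|},\qquad 0/0=1.
$$

## 4 Theoretical Analysis

In every limit $n\to\infty$, the dimension and the distribution are fixed. We use the following assumptions.

- **(A1)** Resampling is without replacement, $a_n\to\infty$ and $a_n/n\to0$.
- **(A2)** $M_n\to\infty$.
- **(A3)** $\mathbf X$ has a strictly positive density, and its marginal densities are continuous, bounded and strictly positive.
- **(A4)** Resampling is with or without replacement, $a_n\to\infty$ and $\log M_n=o(a_n)$.

The first three are the original assumptions. Assumption (A4) is compatible with them, as the choice $a_n=\lfloor\sqrt n\rfloor$, $M_n=n$ shows. It also covers the bootstrap with polynomially many trees.

Let $L^\star$ be the criterion (3.1) under the true distribution, with population quantiles. Let $p^\star(\mathscr P)$ be the probability that a tree grown with $L^\star$ contains $\mathscr P$, and let $\mathcal U^\star$ be the finite set of these probabilities. Ties in $L^\star$ are resolved as in Bénard et al. (2021a). Their Theorem 1 states that, under (A1)–(A3), $\hat p_n(\mathscr P)\to p^\star(\mathscr P)$ in probability for every path. Hence, if $p_0\notin\mathcal U^\star$,
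$$
\mathbb P(\hat{\mathcal R}_n=\mathcal R)\to1\quad\text{for a deterministic set }\mathcal R. \tag{4.1}
$$
Our results leave this statement intact.

**Ranked distributions.** Our examples have $t$ leading variables that keep the same order of merit in the upper nodes of a tree. Given cuts $c_1,\dots,c_t$ on the variables $1,\dots,t$, a *principal path* $(I,\sigma)$ consists of the cuts $(c_j)_{j\in I}$, where $I\subset[t]$, with sides $\sigma\in\{L,R\}^I$.

**Definition 1.** Let $d\le t\le p$. A distribution satisfying (A3) is *$(t,d)$-ranked* if there are cuts $c_1,\dots,c_t$ with the following property. For every principal path $(I,\sigma)$ with $0\le|I|<d$ and population cell $H$, and every $j\in[t]\setminus I$,
$$
L^\star(H,c_j)>L^\star(H,c)
$$
for all cuts $c\ne c_j$ that divide $H$ and whose variable is not in $[j-1]\setminus I$.

Two standard models have this property.

- **Additive model.** The inputs are independent standard Gaussians and $\mathbb P(Y=1\mid\mathbf X)=\frac12+\sum_j\beta_j(\Phi(X^{(j)})-\frac12)$. Here $\sum_j\beta_j\le1$, $\beta_1>\dots>\beta_t>\beta_1/2$, and $0\le\beta_j<\beta_t$ for $j>t$.
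- **Naive Bayes model.** The response is Bernoulli$(1/2)$ and $X^{(j)}=\xi_j|G_j|$. The $G_j$ are independent standard Gaussians, independent of everything else. Given $Y$, the signs $\xi_j\in\{-1,1\}$ are independent with means $b_j(2Y-1)$. Here $1>b_1>\dots>b_t>0$, and $0\le b_j<b_t$ for $j>t$.

**Lemma 1.** *The $(t,d)$-ranked distributions form an open set, for total variation, among those satisfying (A3). If $q$ is even, both models are $(t,d)$-ranked for every $d\le t$, with the median cuts.*

**Limiting frequencies.** The smallest element of a draw equals $i$ with probability
$$
w_i=\binom{p-i}{m-1}\Big/\binom pm .
$$
We will show that a principal path $(I,\sigma)$ with $|I|=\ell\le d$ has limiting frequency
$$
\pi_p(I)=\sum_{(j_1,\dots,j_\ell)}\ \prod_{k=1}^{\ell}w_{\,j_k-\#\{u<k\,:\,j_u<j_k\}}, \tag{4.2}
$$
where the sum runs over the orderings of $I$. This number depends neither on $\sigma$ nor on the strength of the effects. For $I=\{i_1<\dots<i_\ell\}$, we will also show that
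$$
\lim_{p\to\infty}\pi_p(I)=\pi(I):=\kappa_\ell\,\theta^{\sum_k(i_k-k)},\qquad \kappa_\ell=\prod_{i=1}^{\ell}(1-\theta^i). \tag{4.3}
$$
We call $p_0$ *regular* if it differs from $\kappa_\ell\theta^e$ for all $1\le\ell\le d$ and all integers $e\ge0$.

**Stability.** The first theorem bounds the stability from above on ranked distributions.

**Theorem 1.** *Let $d\ge2$. There is a constant $C=C(d,\theta)$ with the following property. Let $p_0\in(0,\kappa_d)$ be regular, let $t\ge d$ satisfy $2^d\theta^{t-d+1}<p_0$, and let $p$ be large enough in terms of $d,\theta,p_0,t$. If the distribution is $(t,d)$-ranked and (A2) and (A4) hold, then $p_0\notin\mathcal U^\star$ and*
$$
\limsup_{n\to\infty}\mathbb E[\hat S_n]\le 2^{-d}+\frac{C}{\log(1/p_0)}.
$$
*The same bound holds when both runs use the same data.*

Corollary 1 of Bénard et al. (2021a) therefore fails for the post-treated list, however ties are resolved in the theoretical list. The next theorem gives the guarantee that remains.

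**Theorem 2.** *Assume (4.1), which holds under (A1)–(A3) when $p_0\notin\mathcal U^\star$.*

*(a) If no path of $\mathcal R$ cuts the same variable twice, then $\liminf_n\mathbb E[\hat S_n]\ge2^{-d}$.*

*(b) If $d=2$, then in all cases $\liminf_n\mathbb E[\hat S_n]\ge\min(1/4,\,2/q)$.*

Let $S^\star(d,q)$ be the infimum of $\liminf_n\mathbb E[\hat S_n]$ over all dimensions, distributions and sequences satisfying (A1)–(A3), and all $p_0\notin\mathcal U^\star$.

**Corollary 1.** *We have $S^\star(d,2)=2^{-d}$ for all $d\ge2$, and $S^\star(2,q)=1/4$ for $q\in\{2,4,6,8\}$. For the default number of bins, $1/5\le S^\star(2,10)\le1/4$.*

A small change to the post-treatment restores the original conclusion. It alters neither the size nor the span of the list.

**Proposition 1.** *Scan the selected paths by decreasing value of $\lceil\hat p_n/p_0\rceil$, and break ties by a fixed order on paths. If (A1)–(A3) hold and no positive integer multiple of $p_0$ lies in $\mathcal U^\star$, then the list equals a deterministic list with probability tending to one.*

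**Simplicity.** Bénard et al. (2021a, Section 5.4) argue that the threshold discards long rules by itself, so that the depth limit mainly saves computation. The next result identifies the thresholds for which this is guaranteed. Put
$$
\kappa_{\ell,p}=\prod_{i=1}^{\ell}(w_1+\dots+w_i),\qquad \kappa_\infty=\prod_{i\ge1}(1-\theta^i)>0.
$$
Note that $\kappa_{\ell,p}\to\kappa_\ell$ as $p\to\infty$.

**Theorem 3.** *Let the trees have no depth limit.*

*(a) For every data set, a path involving $\ell$ distinct variables satisfies $p_n(\mathscr P)\le\kappa_{\ell,p}$. If the distribution is $(\ell,\ell)$-ranked, $m\ge\ell$, and (A2) and (A4) hold, then the frequencies of all $2^\ell$ paths $([\ell],\sigma)$ converge to this bound in probability.*

*(b) Let $q$ be even, assume (A2) and (A4), and fix $p_0\in(0,1)$. There is a finite $K$ such that $\mathbb P(|\hat{\mathcal B}_n|\le K)\to1$, for every $p$ and every distribution satisfying (A3), if and only if $p_0>\kappa_\infty$.*

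**Predictivity.** With a depth limit, combinations of the leading variables fill the list before other useful variables enter it. This has a cost in accuracy. Below, the AUC is evaluated on independent test observations.

**Theorem 4.** *Let $d\ge2$, let $q$ be even, let $\varepsilon\in(0,1/2)$, and assume (A2) and (A4). There is $c=c(d,\theta,\varepsilon)>0$ such that, for all large $k$ and all $p$ large enough in terms of $k$, some naive Bayes model has the following properties with probability tending to one.*

*(a) The average of $k$ suitable one-cut rules has AUC at least $1-\varepsilon$.*

*(b) Simultaneously for all $p_0$, if the SIRUS list has at most $ck^d$ rules, then every function of these rules has AUC at most $1/2+\varepsilon$.*

*(c) For some $p_0$, the list has at most $k^d$ rules and a linear combination of them has AUC at least $1-\varepsilon$.*

Part (b) covers thresholds chosen by cross-validation, and part (c) shows that the exponent $d$ is exact for this model. Theorems 3 and 4 depend on the list only through its span, so they also apply to the modified algorithm of Proposition 1.

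**Proofs.** Theorems 1, 3 and 4 are proved in Appendices A, B and C, and all lemmas in Appendix D. We sketch the first proof here and give the short ones in full.

*Sketch of proof of Theorem 1.* On a ranked distribution, the relevant part of every tree is eventually determined by the variable draws alone. The $2^d$ cells formed by $d$ principal cuts then have the same expected count, and Monte Carlo noise decides which of them comes first. That cell is always kept. When $p_0$ is small, such cells make up almost the whole list.

*Proof of Theorem 2.* The claim is immediate if $\mathcal R$ is empty. Otherwise, let $\mathcal R$ define $Q$ distinct rules and have rank $\rho$. For each of these rules $e$, put $\mu_e=\mathbb P(e\in\hat{\mathcal B}_n,\ \hat{\mathcal R}_n=\mathcal R)$. Then $\sum_e\mu_e=\rho\,\mathbb P(\hat{\mathcal R}_n=\mathcal R)$. Independence of the two runs and the Cauchy–Schwarz inequality give
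$$
\mathbb E[\hat S_n]\ge\frac1\rho\sum_e\mu_e^2\ge\frac\rho Q\,\mathbb P(\hat{\mathcal R}_n=\mathcal R)^2 .
$$
It remains to bound $Q/\rho$. The monomials in the $z_c$ with at most one factor per variable form a basis of the functions on $[q]^p$.

(a) The indicator of a path on $\ell\le d$ distinct variables has exactly one monomial of top degree, the product of its $z_c$. At most $2^\ell$ paths share this monomial. Indicators with distinct top monomials are independent modulo constants, as one sees from the highest degree in a linear relation. Hence $Q\le2^d\rho$.

(b) Put $z_{(j,0)}=1$. Up to complementation, a rule involving only variable $j$ has indicator $z_{(j,r)}-z_{(j,r')}$ with $0\le r<r'\le q-1$. These rules are thus the edges of a simple graph on $q$ vertices. A component with $v$ vertices contributes $v-1$ to their rank $\rho_j$ and has at most $v(v-1)/2$ edges. So there are at most $q\rho_j/2$ such rules.

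Let $E$ be the number of degree-two monomials appearing in the other rules. There are at most $4E$ of those rules, and $\rho\ge E+\sum_j\rho_j$. Hence $Q\le\max(4,q/2)\,\rho$. ∎

*Proof of Corollary 1.* For the upper bounds, use Lemma 1 and Theorem 1 with $a_n=\lfloor\sqrt n\rfloor$ and $M_n=n$, and let $p_0\to0$ through regular values. The lower bounds follow from Theorem 2, since no path cuts a variable twice when $q=2$. ∎

*Proof of Proposition 1.* With probability tending to one, $\hat{\mathcal R}_n=\mathcal R$ and $\lceil\hat p_n/p_0\rceil=\lceil p^\star/p_0\rceil$ on $\mathcal R$. On this event the scanning order is deterministic, and so is the list. ∎

## 5 Exact Values at the Default Settings

The values in this section are exact limits, not simulation results. At depth two, (4.2) reads
$$
\pi_p(\{j\})=w_j,\qquad \pi_p(\{i,j\})=w_i(w_{j-1}+w_j)\quad(i<j).
$$

**Proposition 2.** *Let $d=2\le m$, let the distribution be $(t,2)$-ranked, and assume (A2) and (A4). Let $p_0\in(0,w_1)$ differ from all the frequencies above with indices in $[t]$. Suppose that $t=p$ or $p_0>3(1-m/p)^{t-1}$.*

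*Let $s$ singletons and $E$ pairs in $[t]$ have frequency above $p_0$, and suppose that each such pair $i<j$ satisfies $\pi_p(\{i,j\})<w_j$. With probability tending to one, the list then consists of the $s$ one-cut rules and one quadrant for each of the $E$ pairs. Each quadrant is asymptotically uniform among four choices, and*
$$
\mathbb E[\hat S_n]\to\frac{s+E/4}{s+E},
$$
*whether the two runs use independent samples or the same sample.*

**The introductory example.** Model (1.1) is an additive model with $t=p=9$ and $m=3$. Here $(w_1,\dots,w_7)=(28,21,15,10,6,3,1)/84$, so five singletons exceed $p_0=0.04$. The pairs above the threshold are the following.

| Pair | 1,2 | 1,3 | 2,3 | 1,4 | 2,4 | 1,5 | 3,4 | 2,5 |
|---|---|---|---|---|---|---|---|---|
| Frequency of each quadrant | 0.194 | 0.143 | 0.107 | 0.099 | 0.074 | 0.063 | 0.053 | 0.048 |

Every other frequency is at most $1/28<0.04$, and each listed pair is less frequent than its two singletons. Proposition 2 gives the limit $(5+2)/13=7/13$.

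The instability also reaches the predictions. Code the sides as $\pm1$ and let $\xi_j=\operatorname{sign}X^{(j)}$. The quadrant $(\sigma_i,\sigma_j)$ has indicator $(1+\sigma_i\xi_i)(1+\sigma_j\xi_j)/4$, and its inside and outside means differ by $(\sigma_i\beta_i+\sigma_j\beta_j)/3$. Its limiting rule therefore contains the term
$$
\tfrac1{12}(\sigma_j\beta_i+\sigma_i\beta_j)\,\xi_i\xi_j,
$$
which no other rule of the list can cancel. The truth is additive, yet the fitted model contains eight interactions, each with a sign that is asymptotically a fair coin toss.

**Many inputs.** For $\theta=2/3$, (4.3) gives $\pi(\{j\})=\theta^{j-1}/3$ and $\pi(\{i,j\})=\frac5{27}\theta^{i+j-3}\le\frac56\pi(\{j\})$. Take $p_0\in(\theta^s/3,\ 5\theta^s/12)$, then $t$ large, then $p$ large. The selected singletons are those with $j\le s$, and the selected pairs are those with $i+j\le s+1$. Thus $E=\lfloor s^2/4\rfloor$.

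| Variables used, $s$ | 2 | 4 | 6 | 8 | $\to\infty$ |
|---|---|---|---|---|---|
| Number of rules | 3 | 8 | 15 | 24 | $\sim s^2/4$ |
| Limiting stability | 3/4 | 5/8 | 11/20 | 1/2 | $\to1/4$ |

Stability falls to one half within the cap of 25 rules used by Bénard et al. (2021a).

**Tree depth.** For $\theta=2/3$, we have $\kappa_1=1/3$, $\kappa_2=5/27$, $\kappa_3\approx0.130$ and $\kappa_\infty\approx0.0693$. If $p=3t$, then $m=t$ and $w_1+\dots+w_i\ge1-(2/3)^i$, so $\kappa_{t,p}>\kappa_\infty$. Apply Theorem 3(a) to a $(t,t)$-ranked distribution, with fully grown trees and any $p_0\le\kappa_\infty$. The list then has at least $2^{p/3}-1$ rules with probability tending to one.

## 6 Conclusion

The frequency threshold of SIRUS is asymptotically stable, but its frequency-ordered post-treatment need not be. At the default settings, the worst-case limiting stability lies between $1/5$ and $1/4$, and rounding the frequencies removes the problem. The limits on size and accuracy come from the frequencies themselves and survive this repair.

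Our statements are large-sample results for fixed distributions, and they do not contradict the experiments reported for SIRUS. We have not determined the exact value of $S^\star(2,10)$, and our counterexamples do not cover forests with exponentially many trees.

## Appendix A: Proofs of Theorem 1 and Proposition 2

Assume $m\ge d$, and attach the draws in advance to the positions of a binary tree. The *ideal tree* of depth $d$ uses the same draws as the real tree and ignores the data. Each of its nodes splits on the smallest drawn variable not used by its ancestors. Such a variable exists because $m\ge d$. Its nodes are labelled $(I,\sigma)$, with $I\subset[p]$.

Let $\delta$ be the probability that the ideal tree uses a variable outside $[t]$. This requires one of its $2^d-1$ draws to miss at least $t-d+1$ specified variables. Therefore
$$
\delta\le(2^d-1)(1-m/p)^{t-d+1},\qquad\text{and }\delta=0\text{ if }t=p. \tag{A.1}
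$$
We need four lemmas, proved in Appendix D.

**Lemma 2.** *For $1\le|I|\le d$, the ideal tree contains $(I,\sigma)$ with probability $\pi_p(I)$. Moreover, (4.3) holds and $\pi_p([\ell])=\kappa_{\ell,p}$.*

**Lemma 3.** *Let the distribution be $(t,d)$-ranked, let $m\ge d$, and assume (A2) and (A4).*

*(i) Let the depth limit be at least $d$. With probability tending to one, every principal path with at most $d$ cuts belongs to exactly the same trees in the real and ideal forests. In particular, its frequency converges to $\pi_p(I)$ in probability.*

*(ii) Let the depth limit be $d$. Suppose that $p_0>\delta$ and that $p_0\ne\pi_p(I)$ for all $I\subset[t]$ with $1\le|I|\le d$. Then $p_0\notin\mathcal U^\star$. With probability tending to one, $\hat{\mathcal R}_n$ is the set of principal paths with $1\le|I|\le d$ and $\pi_p(I)>p_0$.*

**Lemma 4.** *In the setting of Lemma 3(ii), let $d\ge2$. Let $I\subset[t]$ satisfy $|I|=d$, $\pi_p(I)>p_0$ and $\max I\le p-m+1$. Call the first of the paths $(I,\sigma)$ to be scanned the leader of $I$.*

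*With probability tending to one, the leader is kept. It is asymptotically uniform among the $2^d$ choices. The leaders of two runs agree with probability tending to $2^{-d}$, whether the samples are independent or equal.*

For the last lemma, put
$$
h=\frac{\log(1/p_0)}{\log(1/\theta)},\qquad \mathcal F(p_0)=\{I\subset\{1,2,\dots\}:1\le|I|\le d,\ \pi(I)>p_0\}.
$$
Let $N$ be the number of sets of size $d$ in $\mathcal F(p_0)$. Let $\rho$ be the rank of the family of all paths $(I,\sigma)$ with $I\in\mathcal F(p_0)$.

**Lemma 5.** *Every $I\in\mathcal F(p_0)$ satisfies $\max I<h+d$. Moreover,*
$$
N\le\rho\le N+d(h+d)^{d-1},\qquad N\sim h^d/(d!)^2\quad\text{as }p_0\to0 .
$$

*Proof of Theorem 1.* The assumption on $t$ gives $h<t-d+1$, so all members of $\mathcal F(p_0)$ are subsets of $[t]$ by Lemma 5.

For large $p$, we have $m\ge d$ and $t\le p-m+1$, and (A.1) gives $\delta<p_0$. By (4.3) and regularity, each of the finitely many relevant $\pi_p(I)$ lies strictly on the same side of $p_0$ as $\pi(I)$. Lemma 3(ii) now gives $p_0\notin\mathcal U^\star$ and
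$$
\mathbb P\big(\hat{\mathcal R}_n=\{(I,\sigma):I\in\mathcal F(p_0)\}\big)\to1. \tag{A.2}
$$

With probability tending to one, each of the two lists thus has $\rho$ rules, of which $N$ are leaders. We have $N\ge1$ because $p_0<\kappa_d$. Since $d\ge2$, distinct principal paths with $d$ cuts define distinct rules.

Let $A_n$ count the sets $I$ whose leaders agree in the two runs. A common rule is either a leader in both lists or a non-leader in at least one. Hence
$$
|\hat{\mathcal B}_n\cap\hat{\mathcal B}_n'|\le A_n+2(\rho-N).
$$
Lemma 4 gives $\mathbb E[A_n]\to2^{-d}N$. Consequently,
$$
\limsup_n\mathbb E[\hat S_n]\le2^{-d}+\frac{2d(h+d)^{d-1}}{N}.
$$
By Lemma 5 and $N\ge1$, the last term is at most $C'(d,\theta)/h$. ∎

*Proof of Proposition 2.* By (A.1), Lemma 3(ii) applies and identifies the selected paths. The sequence $(w_i)$ is nonincreasing. So, with probability tending to one, the one-cut paths on $i$ and $j$ are scanned before every quadrant of a selected pair $\{i,j\}$.

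The rule on $j$ is then the first scanned rule involving that variable, and it is kept. The leader of $\{i,j\}$ is also kept. Together with the constants and the rules on $i$ and $j$, it spans the other three quadrants, which are therefore removed.

Finally, $w_j>0$ implies $j\le p-m+1$, so Lemma 4 applies. The expected number of common rules tends to $s+E/4$. ∎

## Appendix B: Proof of Theorem 3

(a) Condition on the data and the resample, and fix a path $\mathscr P$ with nonempty cell. Call a node *compatible* if its path is a subset of $\mathscr P$. A compatible node has at most one compatible child, since $\mathscr P$ cannot contain both sides of a cut.

Suppose that the cuts of $\mathscr P$ still missing at a compatible node involve $i$ variables. We claim that the conditional probability of completing $\mathscr P$ from this node is at most $\kappa_{i,p}$, where $\kappa_{0,p}=1$.

We use induction on the number of missing cuts, the case of none being trivial. To have a compatible child, the node must draw one of these $i$ variables, which has probability $w_1+\dots+w_i$. At that child, the missing cuts involve $i$ or $i-1$ variables. Since $\kappa_{i,p}\le\kappa_{i-1,p}$, the probability of completion is at most
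$$
(w_1+\dots+w_i)\,\kappa_{i-1,p}=\kappa_{i,p}.
$$
Applying the claim at the root proves the bound. It is attained by Lemma 2 and Lemma 3(i).

(b) Suppose that $p_0>\kappa_\infty$, and choose $\ell$ with $\kappa_\ell<p_0$. For all large $p$, we have $\kappa_{\ell,p}<p_0$. Given the data, each $\hat p_n(\mathscr P)$ has mean $p_n(\mathscr P)$ and variance at most $1/M_n$. By (a), with probability tending to one, every selected path involves fewer than $\ell$ variables.

Such a path has at most $D=(\ell-1)(q-1)$ cuts. A tree has fewer than $2^{D+1}$ nodes of depth at most $D$, so at most $2^{D+1}/p_0$ paths are selected. For each of the finitely many remaining values of $p$, the list has fewer than $q^p$ rules. This gives a finite $K$.

Suppose now that $p_0\le\kappa_\infty$, and fix any $t$. Since $\kappa_t>p_0$, we have $\kappa_{t,p}>p_0$ and $m\ge t$ for large $p$. Take a $(t,t)$-ranked distribution from Lemma 1. By (a), all $2^t$ paths $([t],\sigma)$ are selected with probability tending to one. Their cells partition the grid, so the list has at least $2^t-1$ rules. Since $t$ is arbitrary, no finite $K$ exists. ∎

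## Appendix C: Proof of Theorem 4

Put $\lambda=2\log(4/\varepsilon)$, and choose $\gamma\in(0,1/2)$ with $e^{4\lambda\gamma}-1\le\varepsilon^2$. Let $k>\max(2\lambda,d/\gamma)$. Take the naive Bayes model with $t=2k$, with
$$
2\lambda/k>b_1^2>\dots>b_{2k}^2>\lambda/k,
$$
and with $b_j=0$ for $j>2k$.

(a) The population rule for the median cut on variable $j$ is $(1+b_j\xi_j)/2$. The average of the first $k$ such rules is $1/2+T/(2k)$, where $T=\sum_{j\le k}b_j\xi_j$. For each $y\in\{0,1\}$, Hoeffding's inequality gives
$$
\mathbb P\big((2y-1)T\le0\mid Y=y\big)\le\exp\Big(-\tfrac12\sum_{j\le k}b_j^2\Big)\le\varepsilon/4 .
$$
Thus $T$ has AUC at least $1-\varepsilon/2$.

The empirical medians and rule values are consistent, and $T$ takes finitely many values. Outside a set of test points whose probability tends to zero, the empirical average minus $1/2$ therefore has the sign of $T$ whenever $T\neq0$. Its AUC is at least $1-\varepsilon$ with probability tending to one.

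(b) Choose a regular threshold $p_1$ whose value of $h$ lies in $(\gamma k-1,\gamma k)$. For large $k$, we have $2^d\theta^{2k-d+1}<p_1<\kappa_d$, so (A.2) holds at $p_1$ for large $p$. By Lemma 5, the paths selected at $p_1$ involve only variables $j\le v:=\lfloor2\gamma k\rfloor$. For large $k$, their rank exceeds $ck^d$, where $c=\gamma^d/(2(d!)^2)$.

Work on the event in (A.2). If $p_0\le p_1$, the selected set contains all these paths, and the list has more than $ck^d$ rules. If $p_0>p_1$, the list involves only the first $v$ variables.

Let $P_0$ and $P_1$ be the laws of these $v$ variables in the two classes. Their densities with respect to the standard Gaussian law are $\prod_{j\le v}(1\mp b_j\xi_j)$. Each has chi-square divergence from that law equal to
$$
\prod_{j\le v}(1+b_j^2)-1\le e^{4\lambda\gamma}-1\le\varepsilon^2 .
$$
Each is therefore within $\varepsilon/2$ of it in total variation, so $\mathrm{TV}(P_0,P_1)\le\varepsilon$. Replacing $P_1$ by $P_0$ changes the AUC of any function of these variables by at most $\varepsilon$, and makes it equal to $1/2$. This proves (b).

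(c) Choose a regular $p_2\in(\kappa_1\theta^k,\kappa_1\theta^{k-1})$. For large $k$ and $p$, (A.2) also holds at $p_2$, and the first $k$ one-cut paths are selected. The span of the list thus contains the average in (a), up to a constant. Here $h=k+O(1)$, so by Lemma 5 the list has $(1+o(1))k^d/(d!)^2\le k^d$ rules. ∎

## Appendix D: Proofs of the Intermediate Lemmas

*Proof of Lemma 1.* If two distributions satisfying (A3) are at total variation distance $\eta$, then the interval between their corresponding marginal quantiles has mass at most $\eta$ under either one. The probabilities $\mathbb P(\mathbf X\in H,Y=y)$ for quantile cells $H$ are therefore continuous in total variation. Nonempty cells have positive mass, so the values of $L^\star$ are continuous too. Definition 1 consists of finitely many strict inequalities, which proves openness.

In the additive model, consider a principal cell. A cut at quantile level $u$ on an unused variable $j$ has criterion $\beta_j^2u(1-u)/4$. When $\beta_j>0$, this has its unique maximum $\beta_j^2/16$ at the median. On a used variable, $\Phi(X^{(j)})$ ranges over an interval of length $1/2$, and every cut has criterion at most $\beta_1^2/64<\beta_t^2/16$. Definition 1 follows.

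In the naive Bayes model, let $H$ be a principal cell and put $\mu=\mathbb E[2Y-1\mid H]\in(-1,1)$. Within $H$, a cut on a used variable depends only on $|G_j|$, so its criterion is zero. The same holds for a variable with $b_j=0$.

Now let $j$ be unused, with $b=b_j>0$. Given $Y$ and $H$, its left tail of marginal mass $u\le1/2$ has probability $u(1-b(2Y-1))$. Formula (3.1) gives the criterion
$$
\frac{(1-\mu^2)^2}{4}\cdot\frac{b^2u}{(1-b\mu)\,(1-u(1-b\mu))},
$$
which is strictly increasing in $u$. For a right tail, $\mu$ is replaced by $-\mu$. The median is thus the unique best cut on variable $j$. Its criterion is $(1-\mu^2)^2b^2/(4(1-b^2\mu^2))$, which is positive and strictly increasing in $b$. Definition 1 follows. ∎

*Proof of Lemma 2.* An ideal node picks the $i$-th smallest unused variable when that variable is drawn and $i-1$ other specified variables are not. By exchangeability, this has probability $w_i$. The path $(I,\sigma)$ occurs when the variables of $I$ are picked in some order along the branch prescribed by $\sigma$. Different orders give disjoint events, which proves (4.2).

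If $I=[\ell]$ and $i$ of its variables remain, they are the $i$ smallest unused variables. One of them is picked with probability $w_1+\dots+w_i$. Hence $\pi_p([\ell])=\kappa_{\ell,p}$.

As $p\to\infty$, we have $w_i\to(1-\theta)\theta^{i-1}$. An ordering with $\mathrm{inv}$ inversions has $\binom\ell2-\mathrm{inv}$ increasing pairs. Its term in (4.2) therefore tends to
$$
(1-\theta)^\ell\,\theta^{\sum_k(i_k-k)}\,\theta^{\mathrm{inv}}.
$$
Inserting the elements one at a time gives the classical identity $\sum\theta^{\mathrm{inv}}=\prod_{i\le\ell}(1+\theta+\dots+\theta^{i-1})$. This proves (4.3). ∎

*Proof of Lemma 3.* Consider the finitely many pairs $(H,y)$, where $H$ is a nonempty grid cell defined by at most $d$ cuts and $y\in\{0,1\}$. Let $J$ be their number, and let $\nu$ be the vector of their probabilities under population quantiles. Let $\nu_n$ and $\nu_{n,b}$ be their frequencies in the full sample and in the $b$-th resample, under empirical quantiles.

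The criterion at a node of depth less than $d$ is a function of this vector, and it is continuous at $\nu$. Hence there is $\eta>0$ such that $\|\nu_{n,b}-\nu\|_\infty\le2\eta$ has two consequences. All these cells are occupied, and all the inequalities of Definition 1 hold for the empirical criterion of tree $b$.

The half-lines below an empirical quantile and below its population version are nested, and each contains $nr/q+o_{\mathbb P}(n)$ observations. They therefore differ on $o_{\mathbb P}(n)$ observations. With the law of large numbers, this gives $\nu_n\to\nu$ in probability.

The inequality of Hoeffding (1963) holds for sampling with or without replacement. It gives
$$
\mathbb P\Big(\max_{b\le M_n}\|\nu_{n,b}-\nu_n\|_\infty>\eta\ \Big|\ \mathscr D_n\Big)\le2JM_ne^{-2a_n\eta^2},
$$
which tends to zero by (A4). So the two consequences hold in all trees with probability tending to one.

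On this event, consider a principal node $(I,\sigma)$ of depth less than $d$. If its draw meets $[t]\setminus I$, it splits at $c_j$, where $j$ is the smallest element of the intersection. The ideal tree makes the same choice. Otherwise, no principal cut is available and the ideal tree uses a variable outside $[t]$, so neither tree has a principal path below this node. Induction on the depth proves the first claim of (i). The second follows from Lemma 2, (A2) and the law of large numbers.

For (ii), a non-principal path can occur only in a tree whose ideal version uses a variable outside $[t]$. The fraction of such trees tends to $\delta<p_0$. Together with (i), this identifies $\hat{\mathcal R}_n$. The same induction applies to the tree grown with $L^\star$. It gives $p^\star=\pi_p(I)$ on principal paths and $p^\star\le\delta$ on all others, so $p_0\notin\mathcal U^\star$. ∎

*Proof of Lemma 4.* On the event of Lemma 3(ii), the monomial $\prod_{j\in I}z_{c_j}$ appears in no selected rule other than the $(I,\sigma)$. The leader is therefore independent of all earlier rules, and it is kept.

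Let $K_\sigma$ count the ideal trees containing $(I,\sigma)$. Given the variables used so far, the two subtrees below an ideal split are i.i.d. Swapping them below every split on a given variable $j\in I$ therefore preserves the law of the forest, and it flips $\sigma_j$. These flips act transitively on $\{L,R\}^I$. A maximizer $\tilde\sigma$ of $K_\sigma$, with ties broken uniformly at random, is thus exactly uniform.

We next show that ties have vanishing probability. Take $\sigma\ne\sigma'$, and $j\in I$ with $\sigma_j\ne\sigma'_j$. Consider the event that

- the root picks $j$;
- the branch prescribed by $\sigma$ then picks the other variables of $I$;
- the child of the root on side $\sigma_j'$ picks the smallest variable outside $I$.

This last variable exists because $\max I\le p-m+1<p$. Each required pick has rank at most $\max I$ among the unused variables, and $w_i>0$ for $i\le p-m+1$. The event therefore has positive probability. On it, the tree contains $(I,\sigma)$ but not $(I,\sigma')$.

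It follows that $K_\sigma-K_{\sigma'}$ is a sum of $M_n$ i.i.d. bounded, centered, nondegenerate variables whose law does not depend on $n$. By the central limit theorem, $\mathbb P(K_\sigma=K_{\sigma'})\to0$. By Lemma 3(i), the leader equals $(I,\tilde\sigma)$ with probability tending to one.

Finally, the ideal forests do not depend on the data. The maximizers of two runs are therefore independent and uniform, even when the samples coincide, and they agree with probability $2^{-d}$. ∎
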